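# CHARACTERIZING WHEN FEEDBACK HELPS IN NOISY TOOL USE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that reads one noisy alarm before choosing its next probe sometimes beats every fixed script and sometimes gains nothing. We give necessary and sufficient conditions separating these cases, for finite memoryless tools whose responses never rule out a hypothesis. For an interface, we prove the converse of a classical consequence of Blackwell's theorem: with equal costs and any budget of two or more calls, feedback is worthless for every prior and utility if and only if one tool can simulate all the others. For a single task, feedback improves the exponential decay rate of regret if and only if no fixed design attains the two-hypothesis bound. This covers every identification task and almost every task with a general utility. For identification the criterion is quantitative. If fixed designs miss the two-hypothesis bound by a fraction $\Delta$, feedback saves a fraction of the budget between $c\Delta^2$ and $\Delta$, where $c$ depends only on the largest likelihood ratio. One round of feedback achieves the lower bound, and the square cannot be improved.

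## 1 INTRODUCTION

Anonymous (2026) propose auditing a tool-use benchmark through its *adaptive information value*, the amount by which the best adaptive policy outperforms the best pre-committed one. Their experiments show that a change of interface can switch this value on or off. They do not characterize the interfaces or tasks for which it vanishes. For noisy tools their certificate bounds the value only from above, so it can establish a zero but never a gain.

As a small example, suppose that one of three links has failed and that each tool tests one link. A fixed script must spread its calls over the links, whereas an agent that knew the two leading suspects could concentrate on them. If tests sometimes miss but never raise a false alarm, this opportunity is illusory. An alarm ends the diagnosis, so a script can follow whatever an adaptive agent would do after hearing nothing. If tests err symmetrically, feedback reduces the error by an exponential factor (Nitinawarat et al., 2013).

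We show that the second behavior is the rule. Once every response is possible under every hypothesis, feedback is worthless only when an elementary obstruction makes it so. Our contributions are:

- We characterize the equal-cost interfaces that have zero adaptive information value for all tasks. The characterization is exact at every budget of at least two calls (Theorem 3).
- We give a necessary and sufficient condition for feedback to improve the fixed-budget error exponent, for any number of hypotheses. Without ties, it is a saddle-point test on one matrix (Theorem 4 and Corollary 6).
- We bound the budget saved by feedback from both sides, with constants independent of the numbers of hypotheses, tools, and responses. This also gives a finite-budget certificate of a positive gap (Theorem 4 and Corollary 5).
- We show that the quadratic dependence is optimal and that the noise and regularity assumptions are needed (Proposition 8).

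## 2 RELATED WORK

If one experiment is sufficient for all the others in the sense of Blackwell (1953), repeating it is an optimal sequential design (Bradt & Karlin, 1956; DeGroot, 1962). Finite-budget gains from feedback are known through examples, even for two hypotheses (Harrow et al., 2010). To our knowledge, the necessity of a dominant experiment has not been proved before.

For two hypotheses, feedback does not improve the fixed-budget error exponent (Hayashi, 2009). For more hypotheses, Nitinawarat et al. (2013) determine the pre-committed exponent, bound the adaptive exponent, and give an example in which the two differ. Komiyama et al. (2022) express the adaptive exponent as a limit of multistage games. Vijayan (2025) identifies that limit with the value of a differential game and gives a policy that is never worse than a fixed design. These results do not characterize when the two exponents are equal. Naghshvar & Javidi (2013) give conditions for an adaptivity gain when the stopping time is free.

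Our two-batch policy follows an idea from channel coding with feedback, which is to find the two leading candidates and then concentrate on them (Burnashev & Yamamoto, 2008). Imbens et al. (2025) use batched elimination to improve on uniform sampling of Gaussian arms. We also use Hellinger transforms (Torgersen, 1991) and a standard curvature comparison for log-moment-generating functions (Bach, 2010). Our contribution is that the two-candidate scheme gains whenever any policy does, by an amount that pairwise quantities control.

## 3 INTERFACES, TASKS, AND THE VALUE OF FEEDBACK

We use the model of Anonymous (2026). A hidden hypothesis $h$ lies in a finite set $H$. An *interface* is a finite set $\mathcal Q$ of tools. Tool $q$ has cost $c_q>0$ and returns a symbol $z$ from a finite alphabet with probability $W_q(z\mid h)$. Calls may be repeated, and responses are conditionally independent.

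A *task* consists of a full-support prior $p$, a finite action set, and a utility $u(y,h)$. Let $V_{\rm ad}(C)$ and $V_{\rm na}(C)$ be the best expected utilities of adaptive and pre-committed policies that spend at most $C$ on every path. Deterministic policies attain both. With $u_h^\star=\max_y u(y,h)$, write

$$R_s(C)=\sum_h p_hu_h^\star-V_s(C)\quad(s\in\{{\rm ad},{\rm na}\}),\qquad G_{\rm info}(C)=R_{\rm na}(C)-R_{\rm ad}(C).$$

**Definition 1 (Fully noisy interface).** An interface is *fully noisy* if every $W_q(z\mid h)$ is positive. We then put

$$L=\max_{q,z,i,j}\ln\frac{W_q(z\mid i)}{W_q(z\mid j)}.$$

Tool $a$ *dominates* tool $b$ if a response of $b$ can be simulated from a response of $a$ by a random map that does not depend on $h$.

**Definition 2 (Regular task).** Suppose that $H$ splits into at least two classes, such that hypotheses in one class have the same optimal actions and hypotheses in different classes share none. Two hypotheses *conflict* if their classes differ. Assume that every conflicting pair is distinguished by some tool. The task is *regular* if any two hypotheses in the same class have different response laws under every tool. It is an *identification task* if all classes are singletons.

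Every identification task is regular. For almost every choice of utilities and channels, the task is either regular or has one action that is always optimal.

## 4 AN EXACT CRITERION FOR INTERFACES

**Theorem 3 (Interface criterion).** *For a fully noisy interface with unit costs, the following are equivalent.*

1. *For some integer $k\ge2$, every task has $G_{\rm info}(k)=0$.*
2. *For every $k$, every task has $G_{\rm info}(k)=0$.*
3. *One tool dominates all the others.*

*If these conditions fail, then for each $k\ge2$ there is a task in which adapting only the last call beats every pre-committed design.*

The difficulty is that one task must defeat all designs at once. A task that rewards switching away from one design may simply make another design optimal. The proof (Appendix A) builds a utility for which a single tool is strictly best beyond a threshold in the posterior odds, but is beaten at a posterior close to the threshold. With a suitable prior beyond the threshold, every design then has a history on which its last call is wrong.

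## 5 A TWO-SIDED CERTIFICATE FOR TASKS

For a probability vector $\alpha$ on $H$, define

$$\rho_q(\alpha)=\sum_z\prod_hW_q(z\mid h)^{\alpha_h},\qquad \psi_q(\alpha)=-\frac{\ln\rho_q(\alpha)}{c_q}.$$

An *allocation* $w$ is a probability vector of budget shares on $\mathcal Q$. We identify a tool with the allocation concentrated on it. Put $\psi_w=\sum_qw_q\psi_q$, and let $\Gamma_S(w)$ be the maximum of $\psi_w(\alpha)$ over $\alpha$ supported on $S\subseteq H$. Thus $\Gamma_{ij}(q)$ is the Chernoff information per unit cost that tool $q$ gives about the pair $i,j$.

Write $\psi_w^{ij}(s)$ for the value of $\psi_w$ at $\alpha_i=s$, $\alpha_j=1-s$. The interface is *symmetric* if $\psi_q^{ij}(s)=\psi_q^{ij}(1-s)$ for all $q,i,j,s$.

With minima taken over conflicting pairs, define

$$E_{\rm na}=\max_w\min_{ij}\Gamma_{ij}(w),\qquad E_{\rm pair}=\min_{ij}\max_q\Gamma_{ij}(q),\qquad E_{\rm ad}=\liminf_{C\to\infty}\frac{-\ln R_{\rm ad}(C)}{C}.$$

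Pre-committed regret decays at rate $E_{\rm na}$, and $0<E_{\rm na}\le E_{\rm ad}\le E_{\rm pair}$. Nitinawarat et al. (2013) prove this for unit-cost identification, and Appendix B includes the proof in our setting. Define the *pairwise slack* and the *saving* by

$$\Delta=1-\frac{E_{\rm na}}{E_{\rm pair}},\qquad \sigma=1-\frac{E_{\rm na}}{E_{\rm ad}}.$$

The slack involves no adaptive policies. The saving is the limiting fraction of the budget that an adaptive agent can give up while still matching the best script.

**Theorem 4 (Task criterion).** *For a regular task on a fully noisy interface with arbitrary costs,*

$$\sigma>0\iff\Delta>0.$$

*For an identification task, with $\kappa=e^{-2L}/4$,*

$$\frac{\kappa^3}{17}\,\Delta^2\le\sigma\le\Delta.\tag{1}$$

*If the interface is also symmetric, then $\kappa\Delta\le\sigma\le\Delta$. A policy with two batches of calls achieves each of these lower bounds.*

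Let $r_{\min}$ be the smallest positive value of $p_h(u_h^\star-u(y,h))$, let $r_{\max}$ be the largest value of $u_h^\star-u(y,h)$, and let $c_{\min}=\min_qc_q$.

**Corollary 5 (Positive-gap certificate).** *For an identification task on a fully noisy interface and every budget $C$,*

$$G_{\rm info}(C)\ge e^{-CE_{\rm na}}\Big[r_{\min}e^{-L\sqrt{C/c_{\min}}}-r_{\max}|H|^2e^{L(|\mathcal Q|+1)}e^{-CE_{\rm na}\kappa^3\Delta^2/16}\Big].$$

*If $\Delta>0$, the right side is positive for all large $C$.*

The proof (Appendix B) shows that keeping three hypotheses confused is less likely than keeping the hardest two confused, by a fixed factor in the exponent. A script can therefore stop early and still have the truth among its two leading candidates. The remaining budget goes to those two.

**Computation.** When there are no ties, the verdict requires no optimization over allocations.

**Corollary 6 (Saddle-point test).** *Consider a regular task on a fully noisy interface. Suppose that a pair $ij$ attaining $E_{\rm pair}$ has a unique best tool $a$. Then $\sigma=0$ if and only if $ij$ is also a hardest conflicting pair for $a$.*

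Indeed, $\Gamma_{ij}(w)\le\sum_qw_q\Gamma_{ij}(q)$, so only $w=a$ can attain $E_{\rm pair}$. The test takes $O(|H|^2|\mathcal Q|)$ one-dimensional concave maximizations.

On a symmetric interface all pairwise maxima occur at $s=1/2$. Then $E_{\rm na}$ is the value of a linear program in the logarithms of the affinities used by Anonymous (2026). For identification, that program determines $\sigma$ within a factor $4e^{2L}$.

**Relation to prior results.** Table 1 summarizes what each approach can decide.

Table 1: Criteria for the value of feedback with noisy tools under a hard budget.

| line of work | result | criterion |
|---|---|---|
| sufficient experiments (DeGroot, 1962) | a dominant tool gives zero gap | sufficient for zero |
| channel discrimination (Hayashi, 2009) | $E_{\rm ad}=E_{\rm na}$ | two hypotheses only |
| controlled sensing (Nitinawarat et al., 2013) | bounds on $E_{\rm ad}$ and a strict example | may be inconclusive |
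| differential games (Vijayan, 2025) | numerical approximation of $E_{\rm ad}$ | no test for equality |
| affinity certificate (Anonymous, 2026) | upper bound on $G_{\rm info}$ | sufficient for zero |
| **Theorems 3 and 4** | zero gap for interfaces, zero saving for tasks | **necessary and sufficient** |

## 6 CONTROLLED INTERFACE EXAMPLES

Anonymous (2026) observe a zero gap that survives symmetric response noise at small budgets. In the following model of such noise, a zero can persist at large budgets only in a trivial case.

**Corollary 7 (Corrupted readouts).** *Let unit-cost readouts $f_q:H\to\mathcal Z$ jointly separate $H$. Replace each response by a uniform symbol of $\mathcal Z$ with probability $\varepsilon\in(0,1)$. For identification,*

$$\Delta=\min_w\max_{i\ne j}\sum_{q:\,f_q(i)=f_q(j)}w_q .$$

*Hence $\sigma>0$ at every noise level unless a single readout is injective.*

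This interface is symmetric, and $\Gamma_{ij}(q)$ is a fixed positive constant when $f_q(i)\neq f_q(j)$ and zero otherwise. The corollary therefore follows from Theorem 4.

Three further examples mark the limits of the theorems. The proofs are in Appendix C.

**Proposition 8 (Sharpness).**

*(a) There are identification tasks with three hypotheses, two tools, and bounded $L$ for which $\Delta\to0^+$ and $\sigma=O(\Delta^2)$.*

*(b) There are fully noisy identification tasks with $\Delta\to1/2$ and $\sigma\to0$, so the constant in (1) must depend on $L$. Their limiting interface has zero gap for every task and budget, but no dominant tool.*

*(c) There is a fully noisy two-class task, which is not regular, with $\Delta>0$ and $\sigma=0$.*

## 7 A PRACTICAL AUDIT PROTOCOL

The results suggest three checks for a fully noisy benchmark.

1. **Audit the interface.** With equal costs, test for a dominant tool by linear programming. If one exists, no task has adaptive information value. Otherwise some task does, already with two calls.
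2. **Audit the task.** For a regular task, compute the matrix $\Gamma_{ij}(q)$ and determine whether $\Delta=0$. If $\Delta>0$, any zero gap found by small-budget search disappears at large budgets.
3. **Include a two-batch baseline.** It improves the exponent on every regular task on which any adaptive policy does.

## 8 LIMITATIONS AND CONCLUSION

Both theorems assume memoryless, fully noisy tools, so they do not cover deterministic readouts. Theorem 3 assumes equal costs and gives no lower bound on the size of the gap. Theorem 4 concerns exponential rates, and $\sigma=0$ does not imply that $G_{\rm info}(C)$ is exactly zero. We have not optimized the dependence on $L$, and the budget needed in Corollary 5 can be very large.

Within this scope, the elementary reasons for feedback to be worthless are the only ones. An interface needs a tool that simulates the rest. A regular task needs a fixed design that already attains the limit set by its hardest pair of hypotheses.

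## A PROOF OF THE INTERFACE CRITERION

If $a$ dominates every tool, then $k$ pre-committed responses of $a$ can simulate any adaptive policy. So 3 implies 2, and 2 implies 1. Now fix $k\ge2$ and suppose that no tool dominates all the others. Tools that dominate each other are interchangeable, so we keep one from each equivalence class. At least two remain.

**Step 1: risk functions.** A *risk function* is a concave, positively homogeneous function $r$ on $(0,\infty)^H$. With $\odot$ denoting the coordinatewise product, put

$$T_qr(x)=\sum_zr\big(x\odot W_q(z\mid\cdot)\big).$$

A loss $\ell=-u$ defines the risk function $r(x)=\min_y\sum_hx_h\ell(y,h)$. A deterministic query policy with transcript likelihoods $P_h(\tau)$ then has Bayes risk $\sum_\tau r(p\odot P_\cdot(\tau))$.

Conversely, fix any risk function and prior. Only finitely many vectors $p\odot P_\cdot(\tau)$ arise within $k$ calls. At each of them choose a linear majorant of $r$ that touches it there, and use its coefficients as the losses of one action. In the resulting finite task every policy has the risk given by $r$. It therefore suffices to construct a risk function and a prior.

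Extra calls never increase risk, so we need consider only designs with exactly $k$ calls.

**Step 2: a reference tool.** Inequivalent tools have different functions $\rho_q$ on the open simplex. To see this, fix $h_0$. The function $\rho_q$ is the moment-generating function, under $h_0$, of the vector

$$\Big(\ln\frac{W_q(z\mid h)}{W_q(z\mid h_0)}\Big)_{h\ne h_0}.$$

By linear independence of exponentials, $\rho_q$ determines the law of this vector under $h_0$, and hence under every $h$. The vector is a sufficient statistic, so $\rho_q$ determines the tool up to equivalence.

The functions $\rho_q$ are analytic. We can therefore fix an interior $\alpha$ at which the values $\rho_q=\rho_q(\alpha)$ are all distinct. Let $a$ have the smallest value. The function $g(x)=\prod_hx_h^{\alpha_h}$ is a risk function, and $T_qg=\rho_qg$.

All $\rho_q$ are at most 1, so $\rho_a<1$ and $a$ is informative. Choose $i,j$ and a response $z^-$ of $a$ with

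$$\eta=\ln\frac{W_a(z^-\mid j)}{W_a(z^-\mid i)}>0,$$

and put $\xi(x)=\ln(x_i/x_j)$. The response $z^-$ lowers $\xi$ by $\eta$. Every tool has a response that does not lower $\xi$, because its laws under $i$ and $j$ both sum to one.

**Step 3: a threshold beyond which the reference tool is best.** Some tool $b$ is not dominated by $a$. Blackwell's theorem (Blackwell, 1953) states that there is then a finite decision problem, with uniform prior, in which one call to $b$ has strictly smaller Bayes risk than one call to $a$. Its risk function satisfies $T_br_0(\mathbf 1)<T_ar_0(\mathbf 1)$. After adding a constant to the losses, we may assume $r_0(x)\ge\sum_hx_h$.

Let $r_1=\min\{r_0,Mg\}$, with $M$ so large that $r_1=r_0$ at all the vectors $W_q(z\mid\cdot)$. Define the scale-invariant function

$$m(x)=\max_{q\ne a}\frac{T_ar_1(x)-T_qr_1(x)}{(\rho_q-\rho_a)\,g(x)}.$$

Then $m(\mathbf 1)>0$. Since $g(x)\le e^{-\alpha_j\xi(x)}\max_hx_h$, we have $r_1=Mg$ wherever $\xi\ge(\ln M)/\alpha_j$. One response changes $\xi$ by at most $L$. Hence $m=-M$ wherever $\xi\ge L+(\ln M)/\alpha_j$. It follows that

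$$F(t)=\sup\{\xi(x):m(x)>t\}$$

is finite and nonincreasing for $0<t<m(\mathbf 1)$.

Choose a continuity point $t$ of $F$ in this interval, and take the risk function $r=r_1+tg$. For each $q\neq a$,

$$T_ar-T_qr=T_ar_1-T_qr_1-t(\rho_q-\rho_a)g.$$

This gives two facts.

- **(A1)** If $m(x)>t$, then $T_qr(x)<T_ar(x)$ for some $q\ne a$.
- **(A2)** If $\xi(x)>F(t)$, then $T_ar(x)<T_qr(x)$ for every $q\ne a$.

For (A2), note that $m(x)\ge t$ would give $\xi(x)\le F(t')$ for all $0<t'<t$, and so $\xi(x)\le F(t)$ by continuity. Thus $m(x)<t$.

**Step 4: one prior defeats every design.** Choose $x^\star$ with $m(x^\star)>t$ and $\xi(x^\star)>F(t)-\eta$. Take

$$p_h\propto\frac{x_h^\star}{W_a(z^-\mid h)^{k-1}}.$$

Because $k\ge2$, we have $\xi(p)=\xi(x^\star)+(k-1)\eta>F(t)$.

Suppose that a design uses only $a$. After $k-1$ responses equal to $z^-$, the posterior is proportional to $x^\star$. By (A1), changing the last call on this history strictly lowers the risk.

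Suppose instead that a design uses some $q\ne a$, and schedule that call last. The first $k-1$ calls have a response sequence that never lowers $\xi$. By (A2), replacing the last call by $a$ on this history strictly lowers the risk.

Every design, including an optimal one, is thus strictly improved by adapting its last call. ∎

## B PROOF OF THE TASK CRITERION

**Step 1: centers and curvature.** Suppose that $\alpha$ attains $\Gamma_S(w)$. We call the laws

$$\nu_q(z)=\frac{1}{\rho_q(\alpha)}\prod_hW_q(z\mid h)^{\alpha_h}$$

a *center* of $S$ under $w$. Put $D_h=\sum_q\frac{w_q}{c_q}\,{\rm KL}\big(\nu_q\,\|\,W_q(\cdot\mid h)\big)$. The derivative of $\psi_w$ at $\alpha$ along the segment to the vertex $h$ equals $D_h-\Gamma_S(w)$. Optimality gives

$$D_h\le\Gamma_S(w)\qquad(h\in S).\tag{2}$$

Next let $X$ take values in an interval of length $2L$, and put $f(t)=\ln\mathbb Ee^{tX}$. Then $f''(t)$ is the variance of $X$ under the law tilted by $t$. The laws tilted by $t$ and $t'$ have density ratio at most $e^{2L|t-t'|}$. A variance is a minimum of mean squared deviations, so

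$$f''(t)\le e^{2L|t-t'|}f''(t').\tag{3}$$

If $\mathbb EX=0$, then $f(1)=\int_0^1(1-t)f''(t)\,dt$. Hence

$$I_-\,\mathbb EX^2\le\ln\mathbb Ee^X\le I_+\,\mathbb EX^2,\qquad I_\pm=\int_0^1(1-t)e^{\pm2Lt}\,dt.\tag{4}$$

Moreover $e^{2L}I_-=\int_0^1te^{2Lt}\,dt\ge I_+$.

Now suppose that $\psi=\psi_w^{ij}$ has maximum $\Gamma>0$, attained at $s_1$. Since $\psi(0)=\psi(1)=0$, the point $s_1$ is interior. By (3), the function $-\psi''$ varies by a factor of at most $e^{2L}$ on $[0,1]$. Also $\Gamma\ge\psi(1/2)\ge\frac18\min(-\psi'')$. Thus $-\psi''\le8e^{2L}\Gamma$, and Taylor's theorem gives, with $\kappa=e^{-2L}/4$,

$$\psi(s)\ge\Gamma\Big(1-\frac{(s-s_1)^2}{\kappa}\Big).\tag{5}$$

**Step 2: the pre-committed exponent and the pairwise bound.** This step does not use regularity. Fix a deterministic policy with budget $C$ and a set $S\subseteq H$. Answer call $t$ from a law $\nu_t$ that may depend on the history and on the tool $q_t$. Let $N$ be the resulting transcript law, and put

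$$K_h=\sum_t{\rm KL}\big(\nu_t\,\|\,W_{q_t}(\cdot\mid h)\big).$$

We claim that if every path has a conflicting pair $i,j\in S$ with $K_i,K_j\le B$, then

$$\text{regret}\ge r_{\min}\exp\Big(-B-L\sqrt{(|S|-1)\,C/c_{\min}}\Big).\tag{6}$$

Write $\ln(N(\tau)/P_h(\tau))=K_h+M_h$. Under $N$, each $M_h$ is a sum of at most $C/c_{\min}$ martingale differences. Fix $h_0\in S$. The increments of $M_h-M_{h_0}$ are centered log-likelihood ratios, with conditional variance at most $L^2$. Therefore

$$\mathbb E_N\max_{h\in S}M_h\le\Big(\sum_{h\in S}\mathbb E_N(M_h-M_{h_0})^2\Big)^{1/2}\le L\sqrt{(|S|-1)\,C/c_{\min}}.$$

No action is optimal for both members of a conflicting pair. Transcript $\tau$ thus contributes regret at least

$$r_{\min}\min\{P_i(\tau),P_j(\tau)\}\ge r_{\min}N(\tau)\,e^{-B-\max_{h\in S}M_h}.$$

Summing over $\tau$ and applying Jensen's inequality proves (6).

For an adaptive policy, let $S$ be a pair attaining $E_{\rm pair}$, and answer each tool from the center of $S$ under that tool. By (2) we may take $B=CE_{\rm pair}$. Hence $E_{\rm ad}\le E_{\rm pair}$, which is the bound $\sigma\le\Delta$.

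For a pre-committed design with budget shares $w$, choose a conflicting pair with $\Gamma_{ij}(w)\le E_{\rm na}$ and answer from its center under $w$. By (2) we may take $B=CE_{\rm na}$, which also holds trivially for the empty design. Thus

$$R_{\rm na}(C)\ge r_{\min}\,e^{-CE_{\rm na}-L\sqrt{C/c_{\min}}}.\tag{7}$$

In the other direction, consider a batch with $\lfloor C'w_q/c_q\rfloor$ calls to each $q$. Since $e^{-L}\le\rho_q(\alpha)\le1$, its likelihoods satisfy

$$\sum_\tau\prod_hP_h(\tau)^{\alpha_h}\le e^{L|\mathcal Q|}\,e^{-C'\psi_w(\alpha)}.\tag{8}$$

Acting optimally for a maximum-likelihood hypothesis incurs regret only if some conflicting hypothesis is at least as likely as the truth. A union bound with (8) gives $R_{\rm na}(C)\le r_{\max}|H|e^{L|\mathcal Q|}e^{-CE_{\rm na}}$. So $E_{\rm na}$ is the pre-committed exponent. It is positive because the uniform allocation distinguishes every conflicting pair.

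**Step 3: three hypotheses are harder to confuse than two.** From now on, $w$ attains $E=E_{\rm na}$. Fix a triple $S$ and a center $(\nu_q)$ of $S$ under $w$. For $h\in S$ and $q$ in the support of $w$, define

$$\theta_h(q,z)=\ln\frac{W_q(z\mid h)}{\nu_q(z)}+{\rm KL}\big(\nu_q\,\|\,W_q(\cdot\mid h)\big).$$

For each $q$, this function has mean zero under $\nu_q$. Up to an additive constant it is an average of log-likelihood ratios, so its values lie in an interval of length $2L$. Both properties pass to convex combinations. Put

$$\Lambda(\theta)=\sum_q\frac{w_q}{c_q}\ln\mathbb E_{\nu_q}e^{\theta(q,\cdot)},\qquad\langle\theta,\theta'\rangle=\sum_q\frac{w_q}{c_q}\,\mathbb E_{\nu_q}[\theta\theta'].$$

Substitution gives $\Lambda(\theta_h)=D_h$ and

$$\psi_w^{ij}(s)=sD_i+(1-s)D_j-\Lambda\big(s\theta_i+(1-s)\theta_j\big).\tag{9}$$

Among the three vectors, two satisfy $\langle\theta_i,\theta_j\rangle\ge-\frac12\|\theta_i\|\|\theta_j\|$. This is clear if one vector is zero. Otherwise, expand the squared norm of the sum of the three unit vectors. Since $x^2+y^2-xy\ge(x+y)^2/4$, this pair satisfies

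$$\|s\theta_i+(1-s)\theta_j\|^2\ge\tfrac14\big(s\|\theta_i\|+(1-s)\|\theta_j\|\big)^2.$$

Let $d=s\sqrt{D_i}+(1-s)\sqrt{D_j}$. By (4), $\|\theta_h\|^2\ge D_h/I_+$, and so

$$\Lambda\big(s\theta_i+(1-s)\theta_j\big)\ge\frac{I_-}{4I_+}\,d^2\ge\kappa d^2.$$

By (2), $d\le\sqrt{\Gamma_S(w)}$ and $sD_i+(1-s)D_j\le d\sqrt{\Gamma_S(w)}$. Equation (9) now gives, for every $s$,

$$\psi_w^{ij}(s)\le d\sqrt{\Gamma_S(w)}-\kappa d^2\le(1-\kappa)\,\Gamma_S(w).$$

The last step holds because $\kappa\le1/2$ makes the middle expression increasing in $d$ on $[0,\sqrt{\Gamma_S(w)}]$. If the three hypotheses lie in different classes, then $\Gamma_{ij}(w)\ge E$, and therefore

$$\Gamma_S(w)\ge\frac{E}{1-\kappa}.\tag{10}$$

This covers every triple of an identification task.

For a general regular task, suppose that $S=\{h,i,j\}$, where $i,j$ share a class and $h$ lies in another. We show that $\Gamma_S(w)>E$. Otherwise, apply (9) to $h,i$ at a maximizing $s\in(0,1)$. The left side is at least $E$, while $D_h,D_i\le E$ and $\Lambda\ge0$. This forces $D_h=D_i=E$ and, by (4), $s\theta_h+(1-s)\theta_i=0$.

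The same argument applies to $h,j$. Hence $\theta_j=t\theta_i$ for some $t>0$, and $\Lambda(t\theta_i)=\Lambda(\theta_i)=E>0$. Convexity and $\Lambda(0)=0$ force $t=1$. Each law $W_q(\cdot\mid l)$ is proportional to $\nu_qe^{\theta_l}$, so $i$ and $j$ have the same response law under every tool in the support of $w$. This contradicts regularity.

There are finitely many triples. For a regular task that is not an identification task, we may therefore decrease $\kappa>0$ until (10) holds for every triple containing a conflicting pair. Inequality (5) remains true.

**Step 4: a two-batch policy.** Fix $\delta\in(0,1)$. Run the batch in (8) with $C'=(1-\delta)C$, obtaining $\tau$. Call two hypotheses $i,j$ of largest likelihood the *finalists*, breaking ties by a fixed order.

If the finalists share a class, take an optimal action for that class. Otherwise choose $q$ and $s\in[0,1]$ to minimize

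$$J_\tau(q,s)=P_i(\tau)^sP_j(\tau)^{1-s}e^{-\delta C\psi_q^{ij}(s)}.$$

Call $q$ a further $\lfloor\delta C/c_q\rfloor$ times, and act optimally for the finalist with the larger overall likelihood.

Under a true hypothesis $h$, regret can arise in two ways.

*The truth is not a finalist.* Regret then requires $S=\{h,i,j\}$ to contain a conflicting pair. Here $P_h(\tau)$ is the smallest of the three likelihoods, so it is at most any weighted geometric mean of them. By (8) and (10), for each such triple this event has probability at most

$$e^{L|\mathcal Q|}e^{-CA_3},\qquad A_3=\frac{(1-\delta)E}{1-\kappa}.$$

*The truth is a finalist, say $i$, and loses to a conflicting finalist $j$.* On a losing transcript, the likelihood of $i$ is at most any weighted geometric mean of the two likelihoods. For fixed $\tau$, the losing continuations therefore have total probability at most $e^L\min_{q,s}J_\tau(q,s)$.

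Let $s_1$ attain $\Gamma=\Gamma_{ij}(w)\ge E$, and choose $q_1$ with $\psi_{q_1}^{ij}(s_1)\ge\Gamma$. Choose $(q_2,s_2)$ with $\psi_{q_2}^{ij}(s_2)\ge E_{\rm pair}$. For every $\lambda\in[0,1]$,

$$\min_{q,s}J_\tau(q,s)\le J_\tau(q_1,s_1)^{1-\lambda}J_\tau(q_2,s_2)^\lambda.$$

Summing over $\tau$ with (8), this event has probability at most $e^{L(|\mathcal Q|+1)}e^{-CA_2}$, where

$$A_2=(1-\delta)\,\psi_w^{ij}\big((1-\lambda)s_1+\lambda s_2\big)+\delta(1-\lambda)\Gamma+\delta\lambda E_{\rm pair}.$$

For each $h$ there are at most $|H|^2$ events of the two kinds.

**Step 5: choosing the parameters.** Take $\delta=\kappa/2$ and $\lambda=\kappa^2\Delta/4$. Then $A_3\ge E(1+\kappa/2)$. By (5),

$$A_2\ge\Gamma\Big(1-\delta\lambda-\frac{\lambda^2}{\kappa}\Big)+\delta\lambda E_{\rm pair}.$$

The coefficient of $\Gamma$ is positive, $\Gamma\ge E$, and $E_{\rm pair}=E/(1-\Delta)\ge E(1+\Delta)$. Hence

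$$A_2\ge E\Big(1+\delta\lambda\Delta-\frac{\lambda^2}{\kappa}\Big)=E\Big(1+\frac{\kappa^3\Delta^2}{16}\Big).$$

We conclude that

$$R_{\rm ad}(C)\le r_{\max}|H|^2e^{L(|\mathcal Q|+1)}\exp\Big(-CE\Big(1+\frac{\kappa^3\Delta^2}{16}\Big)\Big).\tag{11}$$

Since $x/(1+x)\ge16x/17$ for $0\le x\le1/16$, this gives $\sigma\ge\kappa^3\Delta^2/17$. Together with Step 2, it proves (1) and the equivalence for regular tasks. Subtracting (11) from (7) proves Corollary 5.

On a symmetric interface, take $s_1=s_2=1/2$, $\lambda=1$, and $\delta=\kappa(1-\Delta)/(1-\kappa\Delta)$. Then

$$A_3=\frac{E}{1-\kappa\Delta},\qquad A_2\ge(1-\delta)E+\delta E_{\rm pair}=\frac{E}{1-\kappa\Delta}.$$

Hence $\sigma\ge\kappa\Delta$. ∎

## C SHARPNESS EXAMPLES

**Proof of Proposition 8(a).** Let $P_1,P_2$ be Bernoulli laws with means $0.1$ and $0.2$, and let $P_3$ have mean $0.9$. The Chernoff information $E$ of $(P_1,P_2)$ is strictly smaller than those of the other two pairs. Its maximizer $s_0$ differs from $1/2$, because $\sqrt{0.02}\,\ln2\ne\sqrt{0.72}\,\ln(9/8)$. Order $P_1,P_2$ so that $\zeta=1/2-s_0>0$.

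For small $|x|$, let $\mu_x$ be the law proportional to $P_1^sP_2^{1-s}$ for which

$${\rm KL}(\mu_x\|P_1)-{\rm KL}(\mu_x\|P_2)=x.$$

The left side vanishes at $s_0$ and has nonzero derivative in $s$, so $\mu_x$ depends smoothly on $x$. Let $A(x)$ be the average of the two divergences. The identity

$$s_0\,{\rm KL}(\mu_x\|P_1)+(1-s_0)\,{\rm KL}(\mu_x\|P_2)=E+{\rm KL}(\mu_x\|\mu_0)$$

gives $A(x)=E+\zeta x+O(x^2)$.

Fix a small $v>0$. Tool $a$ has cost 1 and laws $(P_1,P_2,P_3)$. Tool $b$ has laws $(P_2,P_1,\mu_{-v})$ and cost $c_b=A(-v)/E=1-\Theta(v)$. Then $L$ is bounded, $E_{\rm na}\ge E$, and $E_{\rm pair}=E/c_b=E(1+\Theta(v))$.

We apply (6) with $S=H$. By adding calls to $a$, assume that every path spends more than $C-1$. Put $v'=v/c_b$, and fix $\omega\in(0,1)$ with $\omega\ln10\le E$. Use the following answers:

- answer $b$ from $\mu_{-v}$;
- answer the first $\lfloor\omega C\rfloor$ calls to $a$ from $\mu_{-v'(1-\omega)/\omega}$;
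- answer later calls to $a$ from $\mu_{v'}$.

Per unit cost, $b$ adds $v'$ to $K_1-K_2$, adds $E$ to $(K_1+K_2)/2$, and adds nothing to $K_3$. Let $X$ be the total contribution of the calls to $a$ to $K_1-K_2$. Then

$$\tfrac12(K_1+K_2)\le CE+\zeta X+O(Cv^2).$$

If $a$ is called at least $\lfloor\omega C\rfloor$ times, the negative and positive contributions cancel, so $K_1-K_2=O(1)$. The contribution of $b$ is nonnegative, so $X\le O(1)$. Both $K_1$ and $K_2$ are then at most $CE+O(Cv^2+1)$.

If $a$ is called fewer times, then $X\le0$, so one of $K_1,K_2$ obeys the same bound. Every law has divergence at most $\ln10$ from $P_3$, so $K_3\le\omega C\ln10\le CE$.

By (6), $E\le E_{\rm na}\le E_{\rm ad}\le E+O(v^2)$. Thus $\Delta=\Theta(v)$ and $\sigma=O(v^2)$. ∎

**Proof of Proposition 8(b).** Take three hypotheses and three unit-cost tools. Tool $q$ raises an alarm with probability $1/2$ if $h=q$, and with probability $\varepsilon$ otherwise. Then

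$$E_{\rm pair}=\max_{0\le s\le1}\Big[s\ln2-\ln\big(\varepsilon^{1-s}+(1-\varepsilon)^{1-s}\big)\Big]\longrightarrow\ln2\qquad(\varepsilon\to0).$$

The allocation $(1/2,1/2,0)$ gives $E_{\rm na}\ge E_{\rm pair}/2$. On the alarm-free transcript of any policy, two hypotheses are each tested at most $C/2$ times. Both have likelihood at least $2^{-C/2}(1-\varepsilon)^C$. Hence $E_{\rm ad}\le\frac12\ln2-\ln(1-\varepsilon)$, so $\Delta\to1/2$ and $\sigma\to0$.

At $\varepsilon=0$ an alarm reveals $h$. Pre-committing to a policy's alarm-free branch therefore loses nothing, for any task and budget. No tool is dominant, because tool $q$ cannot distinguish the two hypotheses other than $q$. ∎

**Proof of Proposition 8(c).** Take $H=\{0,1,\dots,m\}$, where the task is to decide whether $h=0$. Local tool $q$ reports whether $h=q$ with error probability $0.1$, for $q=1,\dots,m$. A global tool reports whether $h\ne0$ with error probability $0.2$. All costs are 1. Let $E_{\rm loc}>E_{\rm glob}$ be the Chernoff informations of the two binary channels. Then $E_{\rm pair}=E_{\rm loc}$ and $E_{\rm na}\ge E_{\rm glob}$.

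Answer the global tool with a fair coin, and answer the local tools as under $h=0$. On a path with $x$ local calls, $K_0\le(C-x)E_{\rm glob}$. The least-tested $h\ne0$ has

$$K_h\le(C-x)E_{\rm glob}+\frac{x\ln9}{m}.$$

If $m\ge(\ln9)/E_{\rm glob}$, both are at most $CE_{\rm glob}$. By (6), $E_{\rm ad}=E_{\rm na}=E_{\rm glob}<E_{\rm pair}$. ∎
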